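# ASYMPTOTIC MINIMAX CHARACTER OF THE EMPIRICAL MEASURE FOR CLASSES OF SHATTERING DIMENSION $o(n)$

Claude

*Autonomous unpublished manuscript*

**0. Summary.** An unknown probability measure on an arbitrary measurable space is to be estimated from $n$ independent observations. The loss is the largest error over a countable, uniformly bounded class of functions, normalized as in Section 1. Both the space and the class may change with $n$. Let $R_n$ be the maximum risk of the empirical measure. We prove that the ratio of $R_n$ to the minimax risk tends to one whenever the fat-shattering dimension of the class at scale $aR_n$ is $o(n)$ for every $a>0$. Thus, for classes of sets, the empirical measure is asymptotically minimax whenever it is uniformly consistent. Likewise, the sample mean on any bounded subset of $\mathbb R^d$, and the classical multinomial estimator with $d$ cells, are asymptotically minimax in every norm when $d=o(n)$.

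Section 2 contains an invariance principle. Section 3 compares the error distribution of the empirical measure with that of an arbitrary estimator, and Section 4 deduces the results just stated, for a wide class of weight functions. Section 5 shows that, for classes of sets, no estimator saves more than a fraction $o(1)$ of the observations as the permitted error tends to zero. This holds uniformly in the class and in all confidence levels of at least $3/4$. Section 6 extends the result on expected loss to sequential procedures with expected sample size at most $n$. Section 7 shows that our condition is necessary and sufficient for the empirical measure to be minimax to within $o(R_n)$ on all restrictions of the class.

**1. Introduction and preliminaries.** Let $\mathcal X$ be a measurable space and $\mathfrak F$ a countable class of measurable real functions on it. Put $D=\sup_{f\in\mathfrak F}(\sup f-\inf f)$ and assume $0<D<\infty$. Adding a constant to each $f$ does not change the statistical problem, so we always suppose that $|f|\le D$. Indicator functions already satisfy this.

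For a real function $\nu$ on $\mathfrak F$, such as $f\mapsto\int f\,d\nu$ for a signed measure, write $\|\nu\|=\sup_f|\nu(f)|$. The observations $X_1,\dots,X_n$ are independent with unknown law $P$, and $P_n$ is their empirical measure. An *estimator* $T$ supplies a number $T(f)$ for each $f$, measurable in the observations and an independent randomization. It need not be a measure. Put
$$R_n(\mathfrak F)=\sup_P E\|P_n-P\|,\qquad M_n(\mathfrak F)=\inf_T\sup_P E\|T-P\|,\tag{1.1}$$
where $P$ ranges over all probability measures on $\mathcal X$. We call $T$ *$(\epsilon,\alpha)$-accurate* if $\Pr\{\|T-P\|>\epsilon\}\le\alpha$ for every $P$.

Countability serves only to ensure measurability. If every member of a class is a pointwise limit of a sequence from a fixed countable subclass, then passing to that subclass preserves the loss of $P_n$ and cannot increase the loss of a competitor.

A finite set is *$t$-shattered* if there are levels $s_x$ such that, for every choice of signs $\sigma_x$, some $f\in\mathfrak F$ satisfies $\sigma_x(f(x)-s_x)\ge t$ throughout the set. The supremum $v(t)$ of the sizes of such sets is the fat-shattering dimension of Kearns and Schapire [10]. For a class of sets, $v(t)$ is the Vapnik–Chervonenkis (VC) dimension when $0<t\le\frac12$. If $\nu$ is a signed measure on a $t$-shattered set, then comparing the functions which realize the signs of $\nu$ and of $-\nu$ gives
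$$\|\nu\|\ge t|\nu|_1,\tag{1.2}$$
where $|\cdot|_1$ is the sum of the absolute values of the coordinates.

Given a sequence $(\mathcal X_n,\mathfrak F_n)$, write $R_n=R_n(\mathfrak F_n)$ and $M_n=M_n(\mathfrak F_n)$, and let $v_n$ be the dimension of $\mathfrak F_n$. Our condition is
$$v_n(aR_n)=o(n)\quad\text{for every }a>0.\tag{1.3}$$
A *restriction* of $\mathfrak F$ is a nonempty subclass, considered on a nonempty subset of $\mathcal X$ which becomes the new sample space.

Dvoretzky, Kiefer and Wolfowitz [1] proved that $R_n/M_n\to1$ for half-lines and for multinomial problems with a fixed number of cells. Kiefer and Wolfowitz [2] treated distribution functions in a fixed dimension, and Millar [3] placed such results within the Hájek–Le Cam theory. That theory gives the local asymptotic minimax property for any fixed Donsker class [4, Section 3.11]. It rests on convergence to a Gaussian limit, which is in general unavailable when the class grows with $n$.

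For growing classes, exact constants are known for particular losses which permit direct computation, such as squared error and $\ell_1$ error for the multinomial [5]. The general results known to us determine the risk or the sample size only up to constant factors. For example, order $(d+\log(1/\alpha))/\epsilon^2$ observations are needed, and suffice for $P_n$, when the VC dimension is $d$ [7], [8]; see [9] for the present state of the real-valued theory. The constant factor can represent a real loss. Han, Jiao and Weissman [6] show that the empirical distribution has asymptotically twice the minimax $\ell_1$ risk over laws of bounded entropy.

Our method is to arrange points in $n$ rows of fixed length. The error of $P_n$ becomes a sum of independent contributions from the rows. We then construct an a priori measure under which the error of *every* estimator contains another such sum, with nearly the same covariance. Neither sum need converge in law, but their norms can be compared directly.

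Several tools are borrowed. Lemma 2 adapts the counting arguments of [11] and [12]. The use of a smoothed maximum for distributional comparison follows Chatterjee [13] and Chernozhukov, Chetverikov and Kato [14]. We nest such maxima along a chaining tree, in a recursion like that of the Parisi formula. Within one row we use the Dirichlet measure of [1] and the familiar Doeblin device of splitting off a component of a density.

The letters $C,c$ denote positive absolute constants, unless another dependence is stated. Two-point distributions show that $R_n\ge D/\sqrt{8n}$. The bounded differences inequality therefore gives, for every $P$ and $s\geq 0$,
$$\Pr\{\|P_n-P\|>(1+s)R_n\}\le e^{-s^2/4}.\tag{1.4}$$

**2. Four lemmas.** The existence of an accurate estimator already limits the dimension at all large scales.

**LEMMA 1.** *There is an absolute constant $C_0\ge1$ with the following property. Suppose that some estimator based on at most $n$ observations is $(\epsilon,\alpha)$-accurate, where $\epsilon>0$ and $0<\alpha\le\frac14$. Then, with $\rho=C_0\epsilon$,*
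$$D\le\rho\sqrt n,\qquad v(t)\le n\rho^2/t^2\quad(t\ge\rho),\tag{2.1}$$
$$D^2\min\{\log(1/\alpha),n\}\le n\rho^2.\tag{2.2}$$

PROOF. We use a standard consequence of the two-point and Fano inequalities [15, Chapter 2]. There is an absolute $c_0>0$ such that, if every probability vector on $m\ge2$ points can be estimated from $n$ observations to within $\ell_1$ distance $\epsilon'\le c_0$ with probability at least $1-\alpha$, then $n\epsilon'^2\ge c_0(m+\log(1/\alpha))$.

Suppose that $\|\nu\|\ge t|\nu|_1$ for all $\nu$ of total mass zero on some $m$ points. Replace $T$ by the first rational probability vector within $2\epsilon$ of it, when there is one. This attains $\epsilon'=3\epsilon/t$.

On two points where some $f$ differs by more than $D/2$, we may take $t=D/4$. For large $C_0$ this proves (2.2) when $D\ge\rho$. When $D<\rho$, (2.2) is trivial. The first part of (2.1) follows from (2.2). The second follows from (1.2) if $v(t)\ge2$, and from $t\le D$ if $v(t)=1$. ∎

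In the rest of this section and in Section 3, $D$ may be any common bound for the absolute values and the oscillations of the functions. We shall use (2.1) together with
$$1+v(\delta\rho)\le\delta n.\tag{2.3}$$
Both hypotheses pass to restrictions, with the same $\rho$, $D$ and $\delta$.

Let $\mathcal T$ be a family of integer-valued functions. A *box of dimension $m$ and gap $g>0$* in $\mathcal T$ consists of $m$ points, with two integers $y^-,y^+$ at each satisfying $y^+-y^-\ge g$, such that all $2^m$ choices of values are realized in $\mathcal T$.

**LEMMA 2.** *Let $\mu$ be a probability measure on a finite set, and let the members of $\mathcal T\neq\emptyset$ map this set into a fixed set of $B$ integers. Suppose that any two members differ by at least $g$ on a set of measure at least $\theta\in(0,1]$. Then $\mathcal T$ contains a box of gap $g$ whose dimension $m$ satisfies*
$$\log|\mathcal T|\le Cm\log^2(2B/\theta).$$

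PROOF. Assume $|\mathcal T|\ge2$, and draw a list of $s=\lceil16\theta^{-1}\log|\mathcal T|\rceil$ independent points from $\mu$. A given pair differs by at least $g$ at fewer than $\theta s/2$ positions with probability at most $e^{-\theta s/8}\le|\mathcal T|^{-2}$. Fix a list for which this happens to no pair.

For nonempty $\mathcal U\subset\mathcal T$, let $b(\mathcal U)$ count its boxes of gap $g$ on this list, including the empty box. If $|\mathcal U|\ge2$, form at least $|\mathcal U|/3$ disjoint pairs. By averaging, there are a position and values $y^\pm$, with $y^+-y^-\ge g$, such that each of the two subfamilies $\mathcal U^\pm$ taking these values there has at least $\theta|\mathcal U|/(6B^2)$ members.

No box in $\mathcal U^\pm$ uses that position, and a box common to both extends to a new box in $\mathcal U$. Hence $b(\mathcal U)\ge b(\mathcal U^+)+b(\mathcal U^-)$. Induction gives $b(\mathcal U)\ge|\mathcal U|^a$, where $a=\log2/\log(6B^2/\theta)$.

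If $m$ is the largest dimension of a box on the list, then $m\ge1$ and $b(\mathcal T)\le(esB^2/m)^m$. Thus $z=m^{-1}\log|\mathcal T|$ satisfies $az\le\log(18eB^2z/\theta)$, whence $z\le C\log^2(2B/\theta)$. Finally, a box cannot use two copies of the same point. ∎

**LEMMA 3.** *Let $\mu$ be uniform on a finite list of points of $\mathcal X$. Let $\tau>0$, put $t_j=2^j\tau$, and let $J\ge0$ be least with $t_J\ge D$. There is a finite tree, with root at level $J$ and leaves at level $0$, having the following properties.*

(a) *A vertex at level $j\ge1$ has at most $\exp\{Cj^2v(t_j/8)\}$ children. The edge to each child carries a function on the list bounded in absolute value by $t_j$.*

(b) *There is a map of $\mathfrak F$ onto the leaves such that the sum $\pi f$ of the functions along the path to the leaf of $f$ satisfies $\int|f-\pi f|\,d\mu\le3\tau$.*

PROOF. Assign all of $\mathfrak F$ to the root. Consider a vertex at level $j\geq1$, and let $U$ be the sum along the path to it. For each $f$ assigned to this vertex, let $g_f$ be $f-U$ truncated to $[-t_j,t_j]$. Choose a maximal family of the $g_f$ in which any two differ by more than $t_j/2$ on a set of measure at least $4^{-j}$. These label the edges to the children. Assign $f$ to a child whose label $g$ satisfies $\mu\{|g_f-g|>t_{j-1}\}<4^{-j}$.

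Apply Lemma 2 to the functions $\lfloor8g/t_j\rfloor$, with $B=17$, gap $4$ and $\theta=4^{-j}$. At a point of a box, the value $y^+$ forces $f-U\ge y^+t_j/8$, while $y^-$ forces $f-U<(y^-+1)t_j/8$. The points of the box are therefore $(t_j/8)$-shattered by $\mathfrak F$. This proves (a).

Let $U_j$ be the partial sum at level $j$ on the path of $f$, and put $e_j=\int(|f-U_j|-t_j)_+\,d\mu$. Then $e_J=0$. Writing $f-U_{j-1}=(f-U_j-g_f)+(g_f-g)$ gives $e_{j-1}\le e_j+2t_j4^{-j}$. Hence $e_0\le2\tau$, which proves (b). ∎

An *array* is a family $x=(x_{ik})$ of points of $\mathcal X$, with $1\le i\le n$ and $1\le k\le K$. For $w=(w_1,\dots,w_n)$ with $w_i\in\mathbb R^K$, put
$$S(w)=\frac1n\sup_{f\in\mathfrak F}\Big|\sum_{i,k}w_{ik}f(x_{ik})\Big|.$$

**LEMMA 4.** *Assume (2.1) and (2.3) with $\delta\le\frac18$, and fix an array. Let $\xi=(\xi_i)$ and $\xi'=(\xi_i')$ each consist of independent random vectors with $\ell_1$ norms at most $A$, where $A\ge K$. Suppose that $\xi_i$ and $\xi_i'$ have the same mean and covariance for each $i$. Then, for $r\ge0$ and $0<u\le n$,*
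$$\Pr\{S(\xi)>r+\Delta\}\le\Pr\{S(\xi')>r\}+2e^{-u},\tag{2.4}$$
*where $\Delta=\Delta(u)=CA^3[\delta^{1/18}\rho+D(u/n)^{2/3}]$.*

*Suppose further that $\xi_i'=b_iz_i$, where $b_i\in\{0,1\}$, $Ez_i=0$, $|z_i|_1\le A$, and all the $b_i,z_i$ are independent. Then*
$$E\big|E[S(\xi')\mid b]-ES(\xi)\big|\le CA^3\delta^{1/18}\rho.\tag{2.5}$$

PROOF. Rescale so that $\rho=1$, and put $\tau=\delta^{1/18}$. Since $S(\xi),S(\xi')\le AD$, we may assume $D>\tau$. Take the tree of Lemma 3 for the $nK$ points of the array, so that $t_J<2D$. Attach at its root a second copy with all functions negated.

We first construct a smooth approximation to $nS$. Write $w(g)=\sum w_{ik}g(i,k)$ and $\beta_j=2^{-2j/3}/t_j$. Put $V=0$ at the leaves. At a vertex of level $j$ put
$$V(w)=\beta_j^{-1}\log\sum_e\exp\{\beta_jY_e(w)\},\qquad Y_e(w)=w(g_e)+V_e(w),$$
where $e$ runs over the children, $g_e$ is the edge function, and $V_e$ is the function already defined at the child. Let $h$ be the function at the root.

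Let $H_j$ be the logarithm of the largest number of children at level $j$. Then $h(w)$ differs from $\max_f|w(\pi f)|$ by at most $\sum_jH_j/\beta_j$. The hypotheses give $n\ge1/\delta$ and
$$v(t)\le n\min(\delta,t^{-2})\le n\delta^{1/10}t^{-9/5}\qquad(t\ge\delta).$$
Since $t_1/8\ge\delta$ and $2^J\le2\sqrt n/\tau$, it follows that
$$\sum_j\frac{H_j}{\beta_j}\le Cn\delta^{1/10}\tau^{-4/5}\sum_{j\ge1}j^22^{-2j/15}+\tau2^{5J/3}\log2\le Cn\tau.$$
By Lemma 3(b), whenever all $|w_i|_1\le A$,
$$|h(w)-nS(w)|\le CA^2\tau n.\tag{2.6}$$

Now differentiate in a direction of $\ell_1$ norm at most one. Let $\langle\cdot\rangle$, Var and Cov refer to the probability weights proportional to $e^{\beta_jY_e}$. Then
$$V'=\langle Y'\rangle,\qquad V''=\langle Y''\rangle+\beta_j\operatorname{Var}Y',$$
$$V'''=\langle Y'''\rangle+3\beta_j\operatorname{Cov}(Y',Y'')+\beta_j^2\big\langle(Y'-\langle Y'\rangle)^3\big\rangle.$$
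By induction, $|Y_e'|\le2t_j$ at level $j$. That level adds at most $4\tau2^{j/3}$ to the bound on the second derivative, so $|V''|\le C\tau2^{j/3}$. It then adds at most $C\tau2^{-j/3}$ to the bound on the third derivative. Thus, at every point and in every direction of $\ell_1$ norm at most $A$,
$$|h'|\le4AD,\qquad|h''|\le CA^2\sqrt{\tau D},\qquad|h'''|\le CA^3\tau.\tag{2.7}$$

Put $\lambda=(u/n)^{1/3}/(AD)$ and $\varphi(y)=(1+e^{-\lambda y})^{-1}$. We have $|\varphi''|\le\lambda\varphi'$ and $|\varphi'''|\le\lambda^2\varphi'$. In particular, $\varphi'$ changes by at most a constant factor over an interval of length $5/\lambda$.

Fix a real number $y_0$ and all rows of $w$ except the $i$th, and regard $h$ as a function of that row. Expand about zero. The expectations of the terms of order at most two agree for $\xi_i$ and $\xi_i'$. By (2.7) and $\lambda D\sqrt{\tau D}\le\tau+\lambda^2D^3$,
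$$\big|E\varphi(h(\xi_i)-y_0)-E\varphi(h(\xi_i')-y_0)\big|\le CA^3(\tau+\lambda^2D^3)\,\varphi'(h(0)-y_0).$$
On the other hand, for $0\le s\le1/\lambda$,
$$\varphi(h(\xi_i')-y_0+s)-\varphi(h(\xi_i')-y_0)\ge cs\,\varphi'(h(0)-y_0).$$
The error of replacement can therefore be absorbed by a shift $s=CA^3(\tau+\lambda^2D^3)$, provided $s\le1/\lambda$. If instead $s>1/\lambda\ge AD$, then (2.4) is trivial, since we may take $\Delta\ge s$.

Take $\xi$ and $\xi'$ independent and replace the rows one at a time. This gives
$$E\varphi(h(\xi)-y_0)\le E\varphi(h(\xi')-y_0+ns)\quad\text{for all }y_0.$$
Since $1\{y>u/\lambda\}-e^{-u}\le\varphi(y)\le1\{y>-u/\lambda\}+e^{-u}$, we obtain (2.4) from (2.6), with shift $s+2u/(\lambda n)+CA^2\tau\le\Delta$.

Finally, the same replacement applied to $h$ itself gives $|Eh(\xi)-Eh(\xi')|\le CA^3\tau n$. Because $Ez_i=0$, changing one $b_i$ changes $E[h(\xi')\mid b]$ by at most $CA^2\sqrt{\tau D}\le CA^2n^{1/4}$. By the Efron–Stein inequality, this conditional expectation has standard deviation at most $CA^2n^{3/4}\le CA^2\tau n$. Together with (2.6), this proves (2.5). ∎

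**3. Asymptotic minimax character of $P_n$ for the fundamental weight functions.** As in [1], we begin with the probability that the error exceeds a given value. The comparison holds near each individual $P$, and one a priori measure serves for all classes.

**THEOREM 3.** *For every $\eta\in(0,1)$ there are $\delta>0$ and $C_\eta<\infty$ with the following property. For every $n$ and $P$ there is a random probability measure $Q$, whose law $\Pi$ depends only on $\eta$, $n$ and $P$, such that*
$$\Pr\Big\{\|P_n-P\|>(1+\eta)r+\eta\big(\rho+D\sqrt{u/n}\big)\Big\}\le{\Pr}_\Pi\{\|T-Q\|>r\}+\eta e^{-u}\tag{3.1}$$
*for every class satisfying (2.1) and (2.3), every estimator $T$, all $r\ge0$ and all $0\le u\le\delta n$. On the left the $n$ observations come from $P$, and on the right from $Q$. Moreover, $E\|Q-P\|\le C_\eta E\|P_n-P\|$.*

Fix an integer $K\ge4$ and put $\theta=1/K$. Let $H\subset\mathbb R^K$ be the hyperplane of vectors with sum zero, and let $\Sigma$ be $\theta$ times the orthogonal projection onto $H$.

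We first represent the error of $P_n$. Let $k_1,\dots,k_n$ be independent and uniform on $\{1,\dots,K\}$, and put $\xi_{ik}=1\{k=k_i\}-\theta$. Then $\xi_i$ has mean zero and covariance $\Sigma$. Independently, fill the array with independent points of law $P$, and take $X_i=x_{ik_i}$. The empirical measure $P'$ of the other $n(K-1)$ points is independent of the $X_i$, and
$$S(\xi)=(1-\theta)\|P_n-P'\|.$$

Put $s=D\sqrt{\theta u/n}$. On the event $\|P_n-P\|>r+s$, choose the first $f$ and sign for which $\pm(P_n-P)(f)>r+s$. By Hoeffding's inequality, the conditional probability that $\pm(P'-P)(f)>s$ is at most $e^{-u}$. Hence, for this random array,
$$\Pr\{\|P_n-P\|>r+D\sqrt{\theta u/n}\}\le\Pr\{S(\xi)>(1-\theta)r\}+e^{-u}.\tag{3.2}$$
Jensen's inequality also gives
$$ES(\xi)\ge(1-\theta)E\|P_n-P\|.\tag{3.3}$$

We next consider a single row. Let $\zeta$ have the normal law $N(0,\Sigma)$ conditioned on a centered Euclidean ball in $H$. Take the ball so large that its normal probability is at least $1-\theta/3$, and that the covariance $\omega\Sigma$ of $\zeta$ has $\omega\ge1-\theta$. This law is bounded, symmetric and log-concave.

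**LEMMA 5.** *There is an integer $m=m(K)\geq1$ such that the following holds for every $\ell\ge m^2$. Let $p$ have the Dirichlet law with $K$ parameters equal to $m$. Given $p$, let $N$ have independent Poisson coordinates with means $\ell p_k$. Then $(p,N)$ can be realized so that*
$$p=y+\chi\zeta/\sqrt\ell,$$
*where $\chi\in\{0,1\}$, $\Pr\{\chi=1\}=1-\theta$, and $\zeta$ is independent of $(N,\chi,y)$.*

PROOF. The a posteriori law of $p$ is Dirichlet with parameters $m+N_k$. Let $\hat p$ be its mode. As $m\to\infty$, each $(m+N_k)/\ell$ tends to $1/K$ in probability, uniformly for $\ell\ge m^2$. Along any sequence of parameters with these limits, Stirling's formula shows that the density of $\sqrt\ell(p-\hat p)$ tends to that of $N(0,\Sigma)$, uniformly on compact subsets of $H$. This is the calculation leading to (3.20) of [1].

For large $m$, therefore, the a posteriori density is at least $1-\theta/2$ times the density of $\zeta$, for a set of values of $N$ of probability at least $1-\theta/2$. The joint law of $(N,\sqrt\ell(p-\hat p))$ is thus a mixture which gives weight $1-\theta$ to a product law whose second factor is the law of $\zeta$. In this component put $\chi=1$ and $y=\hat p$. In the other put $\chi=0$ and $y=p$, and draw $\zeta$ independently. ∎

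The a priori measure will occupy only a small proportion of the rows, so that each occupied row is observed often enough for Lemma 5 to apply. Put $q=\theta/m^2$. Let $a_i$ be Bernoulli with mean $q$ and let $p_i$ be Dirichlet as above, all independent. Put $L=\sum a_i$. For a fixed array $x$, let $\Pi_x$ be the law of the measure
$$Q(f)=\frac1L\sum_ia_i\sum_kp_{ik}f(x_{ik}).$$
If $L=0$, put $Q=P$.

With independent copies $(\chi_i,\zeta_i)$, independent of the $a_i$, define
$$b_i=a_i\chi_i,\qquad\sigma^2=q(1-\theta)\omega,\qquad\xi_i'=b_i\zeta_i/\sigma.$$
These vectors have mean zero and covariance $\Sigma$. Lemma 4 applies to $\xi$ and $\xi'$ with a constant $A$ depending only on $K$. Write $c_K=\theta^2q/16$.

**LEMMA 6.** *Fix an array $x$ and $\gamma\ge\theta$. On one probability space we can realize $Q$ with law $\Pi_x$, a sequence of conditionally independent observations from $Q$, the vectors $\xi_i'$, a $\sigma$-field $\mathcal G$, and an event $G\in\mathcal G$, with the following properties.*

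(a) $\Pr(G)\ge1-2e^{-c_Kn}$.

(b) *The statistician's randomization is $\mathcal G$-measurable. On $G$, so are the first $\lfloor\gamma n\rfloor$ observations.*

(c) *For every $\mathcal G$-measurable $T$ and every $r\ge0$, we have on $G$*
$$\Pr\{\|T-Q\|>r\mid\mathcal G\}\ge\Pr\{(1-3\theta)S(\xi')>r\sqrt\gamma\mid b\}.\tag{3.4}$$

PROOF. Put $\ell=\gamma(1+\theta)/q\ge m^2$ and use Lemma 5 independently in each row. List $a_iN_{ik}$ copies of each $x_{ik}$ in random order, and continue the list with fresh observations from $Q$. Conditionally on their total, independent Poisson counts are multinomial. Hence, given the $a_i$ and $p_i$, the resulting sequence is independent with law $Q$.

Let $\mathcal G$ be generated by the $(a_i,N_i,\chi_i,y_i)$, the random ordering and the statistician's randomization. It is independent of $(\zeta_i)$. Put $Z_i=a_i\sum_kN_{ik}$ and
$$G=\Big\{\sum Z_i\ge\gamma n,\ \ L\le(1+\theta)qn\Big\}.$$
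Then (b) holds. The $Z_i$ are independent and nonnegative, with $EZ_i=\gamma(1+\theta)$ and $EZ_i^2\le8\gamma^2/q$. Thus
$$\Pr\Big\{\sum Z_i<\gamma n\Big\}\le\exp\{-n\theta^2\gamma^2/(2EZ_1^2)\}\le e^{-c_Kn}.$$
Chernoff's bound for $L$ completes (a).

On $G$ we have $L\ge1$ and
$$(Q-T)(f)=g(f)+\frac{\sigma}{L\sqrt\ell}\sum_{i,k}\xi_{ik}'f(x_{ik}),$$
where $g$ is $\mathcal G$-measurable. Condition on $\mathcal G$, and let $B_g$ be the convex set of values of $(\zeta_i)$ for which the norm of the right side is at most $r$. Then $B_{-g}=-B_g$ and $\frac12(B_g+B_{-g})\subset B_0$. Symmetry and log-concavity give $\Pr(B_g)\le\Pr(B_0)$, which is a form of Anderson's inequality [16]. Finally, on $G$,
$$\frac{n\sigma}{L\sqrt\ell}\ge\frac{1-\theta}{(1+\theta)^{3/2}\sqrt\gamma}\ge\frac{1-3\theta}{\sqrt\gamma}.$$
This proves (c). ∎

PROOF OF THEOREM 3. Let $\Pi$ be the average of $\Pi_x$ over an array drawn from $P$. Put $u_0=\log(5/\eta)$ and $u'=u+u_0$. By (2.3), $u'\le(1+u_0)\delta n$, which is at most $c_Kn$ for small $\delta$.

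Apply (3.2). Then, for each array, apply (2.4) and Lemma 6 with $\gamma=1$. We obtain
$$\Pr\Big\{\|P_n-P\|>\frac{r}{(1-\theta)(1-3\theta)}+\frac{\Delta(u')}{1-\theta}+D\sqrt{\frac{\theta u'}n}\Big\}\le{\Pr}_\Pi\{\|T-Q\|>r\}+5e^{-u'}.$$
Here $D\sqrt{u'/n}\le D\sqrt{u/n}+\rho\sqrt{u_0}$, and
$$\Delta(u')\le CA^3\Big[\delta^{1/18}\rho+((1+u_0)\delta)^{1/6}D\sqrt{u'/n}\Big].$$
Choosing first $K$ large and then $\delta$ small proves (3.1).

For the last assertion, condition on $(a_i)$ with $L\ge1$, and draw one point from each occupied row according to $p_i$. These points are independent with law $P$. The conditional expectation of their empirical measure, given the array and the $p_i$, is $Q$. By Jensen's inequality, $jE\|P_j-P\|$ is nondecreasing in $j$, and
$$E[\|Q-P\|\mid(a_i)]\le(n/L)E\|P_n-P\|.$$
Since $E[(n/L);L\ge1]\le2/q$, we may take $C_\eta=2/q$. ∎

**4. Other weight functions; classes of sets, means and multinomial problems.**

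**THEOREM 4.** *Assume (1.3). Let $W\ge0$ be continuous and nondecreasing on $[0,\infty)$, with $W(r)=O(e^{r^2/5})$. Then*
$$\sup_PEW\Big(\frac{\|P_n-P\|}{R_n}\Big)-\inf_T\sup_PEW\Big(\frac{\|T-P\|}{R_n}\Big)\longrightarrow0.\tag{4.1}$$
*The convergence is uniform over all restrictions of $\mathfrak F_n$, the divisor remaining $R_n(\mathfrak F_n)$. In particular, $M_n/R_n\to1$.*

PROOF. By Markov's inequality, $P_n$ is $(4R_n,\frac14)$-accurate. Lemma 1 gives (2.1) with $\rho=4C_0R_n$. For each $\delta>0$, (1.3) gives (2.3) for large $n$. Theorem 3 then applies to every restriction and every $P$.

Put $Y=\|P_n-P\|/R_n$, $Y'=\|T-Q\|/R_n$ and $\tilde Y=(Y-4C_0\eta)_+/(1+\eta)$. With $u=0$, (3.1) says that $\Pr\{\tilde Y>r\}\le\Pr\{Y'>r\}+\eta$ for all $r\ge0$. Hence $W_b(r)=W(\min(r,b))$ satisfies
$$EW_b(\tilde Y)\le EW(Y')+\eta W(b).$$
For fixed $b$, the difference $W_b(Y)-W_b(\tilde Y)$ tends to zero uniformly as $\eta\to0$. By (1.4), $EW(Y)-EW_b(Y)$ tends to zero uniformly as $b\to\infty$. Since $EW(Y')$ is at most the maximum risk of $T$, (4.1) follows. ∎

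**COROLLARY 4.** *Condition (1.3), and therefore the conclusion of Theorem 4, holds in each of the following cases.*

(a) *The $\mathfrak F_n$ are classes of sets and $R_n\to0$; equivalently, their VC dimensions are $o(n)$.*

(b) *$\mathcal X_n$ is a bounded subset of $\mathbb R^{d_n}$ with at least two points, $d_n=o(n)$, and the mean is estimated in an arbitrary norm, which may depend on $n$.*

(c) *The class is fixed, and either $v(t)=o(t^{-2})$ as $t\to0$, or $v(t)=O(t^{-2})$ and $\sqrt nR_n\to\infty$.*

PROOF. In (a), $v_n(t)$ never exceeds the VC dimension $v_n(\frac12)$. If $R_n\to0$, this is $o(n)$ by Lemma 1. The reverse implication follows from the inequality of [7].

In (b), take $f(x)=\langle y,x-x_0\rangle$, with $x_0\in\mathcal X_n$ fixed and $y$ in a countable dense subset of the dual unit ball. On any $d_n+1$ points some nonzero signed measure annihilates these functions. Thus $v_n(t)\le d_n$ by (1.2).

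In (c), the first alternative follows from $R_n\ge D/\sqrt{8n}$. In the second, $v(aR_n)=O(1+R_n^{-2})=o(n)$. ∎

Part (a) includes distribution functions and probabilities of half-spaces in $o(n)$ dimensions. Part (b), applied to the vertices of a simplex, covers the multinomial estimator with $o(n)$ cells in every norm. Part (c) reaches beyond Donsker classes. For example, the functions on $\{2,3,\dots\}$ with $|f(j)|\le(j\log j)^{-1/2}$ have $v(t)=o(t^{-2})$. Yet $\sqrt nE\|P_n-P\|\to\infty$ whenever $\sum_j(P\{j\}/(j\log j))^{1/2}=\infty$, and such $P$ exist.

**5. The number of observations required for a given accuracy.** A small increase in sample size removes all the error terms in (3.1).

**THEOREM 5.** *For every $\eta\in(0,\frac12]$ there is a $\delta>0$ with the following property. Suppose that $\epsilon>0$, $1+v(\delta\epsilon)\le\delta n$ and $e^{-\delta n}\le\alpha\le\frac14$. If some estimator based on at most $(1-\eta)n$ observations is $(\epsilon,\alpha)$-accurate, then $P_n$ is $(\epsilon,\alpha)$-accurate.*

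For classes of sets, small $\epsilon$ makes the restriction on dimension and the lower bound on $\alpha$ automatic.

**COROLLARY 5.** *For every $\eta\in(0,\frac12]$ there is an $\epsilon_0>0$, depending only on $\eta$, such that the following holds for every countable class of sets, every $n$, all $0<\epsilon\le\epsilon_0$ and all $0<\alpha\le\frac14$. If some estimator based on at most $(1-\eta)n$ observations is $(\epsilon,\alpha)$-accurate, then so is $P_n$.*

Indeed, apart from trivial classes, $D=1$. If $\rho=C_0\epsilon\le\frac12$, Lemma 1 gives $1\le\log(1/\alpha)\le n\rho^2$ and $v(\frac12)\le4n\rho^2$. Theorem 5 therefore applies once $5\rho^2\le\delta$.

PROOF OF THEOREM 5. We use Guédon's inequality [17]: for a log-concave probability measure $\mu$ on a Euclidean space, a closed symmetric convex set $B$, and $t\ge1$,
$$1-\mu(tB)\le(1-\mu(B))^{(t+1)/2}.\tag{5.1}$$

Put $t=1+\eta/4$ and $\gamma=1-\eta$. Choose $\kappa=\kappa(\eta)\in(0,1)$ so that $(1+\kappa)2^{-\eta/8}+\kappa\le1$, and define $u$ by $e^{-u}=\kappa\alpha/4$. Lemma 1 and the hypotheses give (2.1)–(2.3) with $\rho=C_0\epsilon$. Consequently
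$$u\le C_\eta\delta n,\qquad D\sqrt{u/n}\le C_\eta\epsilon,$$
with $C_\eta$ depending only on $\eta$. We shall choose $K$ first, and then $\delta$ so small that in particular $u\le c_Kn$.

Fix $P$ and any array, and put $r=\epsilon\sqrt\gamma/(1-3\theta)$. Lemma 6, applied to the given estimator, yields $\Pr\{S(\xi')>r\}\le\alpha+2e^{-u}$.

Let $\xi_i''=\zeta_i/\sqrt\omega$. These vectors also have mean zero and covariance $\Sigma$, and their joint law is log-concave. By (2.4),
$$\Pr\{S(\xi'')>r+\Delta\}\le(1+\kappa)\alpha\le\tfrac12.$$
By (5.1),
$$\Pr\{S(\xi'')>t(r+\Delta)\}\le(1+\kappa)2^{-\eta/8}\alpha.$$
Use (2.4) again to pass to $\xi$, average over an array drawn from $P$, and apply (3.2). This gives
$$\Pr\Big\{\|P_n-P\|>\frac{tr+3\Delta}{1-\theta}+C_\eta\sqrt\theta\,\epsilon\Big\}\le(1+\kappa)2^{-\eta/8}\alpha+3e^{-u}\le\alpha.$$
Now $t\sqrt\gamma\le1-\eta/4$, and for fixed $K$ we have $\Delta/\epsilon\to0$ uniformly as $\delta\to0$. For large $K$ and then small $\delta$, the threshold is less than $\epsilon$. ∎

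**6. Sequential procedures.** Section 6 of [1] asks whether the asymptotic minimax character persists when sequential sampling is allowed. We answer this for the loss $\|T-P\|$. Let $M_n^{\rm seq}$ be the infimum of $\sup_PE\|T-P\|$ over all possibly randomized procedures which stop after $N$ observations and satisfy $\sup_PEN\le n$.

**THEOREM 6.** *Under (1.3), $M_n^{\rm seq}/R_n\to1$.*

PROOF. Clearly $M_n^{\rm seq}\le R_n$. Fix $K$. By (3.3), for each $n$ there are a $P$ and a fixed array $x$ for which $ES(\xi)\ge(1-2\theta)R_n$. As in the proof of Theorem 4, Lemma 4 applies with $\rho=4C_0R_n$ and any fixed small $\delta$ once $n$ is large. Thus (2.5) gives
$$E\big|E[S(\xi')\mid b]-ES(\xi)\big|=o(R_n).\tag{6.1}$$

Consider any admissible choice of $(N,T)$ in the definition of $M_n^{\rm seq}$, with $Q$ drawn from $\Pi_x$. Put $\gamma_j=\theta(1+\theta)^j$ for $0\le j\le J$, where $J$ is least with $\gamma_J\ge1/\theta$. Let
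$$I_0=\{N\le\gamma_0n\},\qquad I_j=\{\gamma_{j-1}n<N\le\gamma_jn\}\quad(1\le j\le J).$$
Apply Lemma 6 with $\gamma=\gamma_j$. The measure $\Pi_x$ does not depend on $\gamma$, so each application gives the same joint law of $(Q,N,T)$. The event $I_j\cap G$ belongs to $\mathcal G$, and $T$ is $\mathcal G$-measurable on it. Integrating (3.4) over $r$ and using (6.1), we find, uniformly in the procedure,
$$E[\|T-Q\|;I_j]\ge(1-3\theta)\gamma_j^{-1/2}\big[(1-2\theta)\Pr(I_j)-o(1)\big]R_n.$$

Put $V=\theta+(1+\theta)N/n$. On $I_j$ we have $\gamma_j\le V$, and outside $\bigcup I_j$ we have $V\ge1/\theta$. By Jensen's inequality,
$$\sum_j\gamma_j^{-1/2}\Pr(I_j)\ge EV^{-1/2}-\sqrt\theta\ge(1+2\theta)^{-1/2}-\sqrt\theta.$$
Sum over $j$, let $n\to\infty$, and then let $K\to\infty$. ∎

**7. Necessity of the condition; remarks.**

**THEOREM 7.** *Condition (1.3) holds if and only if*
$$\sup_{\mathfrak F'}\,[R_n(\mathfrak F')-M_n(\mathfrak F')]=o(R_n),\tag{7.1}$$
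*where $\mathfrak F'$ ranges over the restrictions of $\mathfrak F_n$.*

When (1.3) fails, we shall find a restriction whose loss is close to a weighted $\ell_1$ loss on a number of cells proportional to $n$. The following lemma then supplies an improvement on $P_n$.

**LEMMA 7.** *Let $\Lambda\ge4$, $n\ge\Lambda^3$ and $\psi(N)=\min(N,\Lambda)/(5\Lambda)$. If $N$ is binomial with $n$ trials and mean $\lambda$, then*
$$E|N-\psi(N)-\lambda|\le(1-c_1/\Lambda)E|N-\lambda|+C\lambda\Lambda^{-3/2},$$
*where $c_1\in(0,1)$ and $C$ are absolute constants.*

PROOF. Let $s(N)=1$ if $N\ge\lambda+\frac15$, and $s(N)=-1$ otherwise. Then $|N-\lambda|-|N-\psi(N)-\lambda|\ge\psi(N)s(N)$. Also $E|N-\lambda|\le\min(2\lambda,\sqrt\lambda)\le3\lambda/\sqrt{1+\lambda}$. It therefore suffices to prove
$$E\psi s\ge\frac{c\lambda}{\Lambda\sqrt{1+\lambda}}-C\lambda\Lambda^{-3/2}.\tag{7.2}$$

For $\lambda\ge\Lambda/2$, the first term on the right can be absorbed by increasing $C$. For $\lambda\ge\Lambda^{3/2}$, (7.2) thus follows from $|\psi s|\le\frac15$. For smaller $\lambda$ we may replace $N$ by a Poisson variable, since the total variation error is at most $\lambda^2/n\le\lambda\Lambda^{-3/2}$.

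If $\lambda\ge\Lambda/2$, use the monotonicity of $\psi$ and $s$ and the Berry–Esseen theorem:
$$E\psi s\ge E\psi\,Es\ge-C/\sqrt\lambda\ge-C\lambda\Lambda^{-3/2}.$$

If $\lambda<\Lambda/2$, the identity $E[Ng(N)]=\lambda Eg(N+1)$ gives
$$5\Lambda\,E\psi s\ge\lambda\big[2\Pr\{N\ge\lambda-\tfrac45\}-1-\Pr\{N>\Lambda-1\}\big].$$
The last probability is at most $C/\Lambda$ by Chebyshev's inequality. Put $j=\lceil\lambda-\frac45\rceil$. If $j\le0$, the first probability is one. Otherwise it equals $\Pr\{\Gamma_j\le\lambda\}$, where $\Gamma_j$ is a gamma variable of shape $j$ and unit scale, and $\lambda>j-0.2$.

Choi [18] proved that the median of $\Gamma_j$ is at most $j-1+\log2$, which is less than $j-0.3$. The density of $\Gamma_j$ is at least $c/\sqrt j$ on $[j-0.3,j-0.2]$. The first probability is therefore at least $\frac12+c/\sqrt{1+\lambda}$, and (7.2) follows. ∎

PROOF OF THEOREM 7. Theorem 4 with $W(r)=r$ shows that (1.3) implies (7.1).

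Suppose that (1.3) fails. Rescale each class so that $\rho=4C_0R_n=1$. Then (2.1) holds, and there is an $a\in(0,1)$ such that $v_n(a)\ge an$ for infinitely many $n$. We consider large $n$ of this kind. From now on, $c$ and $C$ may depend on $a$.

Take an $a$-shattered set of $m_0=\lceil an\rceil$ points. By the Varshamov–Gilbert bound, there are at least $e^{m_0/8}$ functions in $\mathfrak F_n$, any two of which differ by at least $2a$ on at least $m_0/4$ of these points.

Apply Lemma 3 to this set, with a constant $\tau\ge4$. By (2.1), the logarithm of the number of leaves is at most an absolute constant times $n/\tau^2$. Choose $\tau=\tau(a)$ to make it at most $m_0/100$. For each $f$, the exceptional set $\{|f-\pi f|>300\tau\}$ has at most $m_0/100$ points, and there are at most $e^{0.06m_0}$ sets of this size. Hence at least $e^{m_0/20}$ of our functions share both $\pi f=U$ and the exceptional set. Discard that set. Any two of these functions still differ by at least $2a$ on at least one fifth of the remaining points.

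Let $l$ be a large integer, to be fixed independently of $n$, and put $h=e^{-l}\le a$. Apply Lemma 2 to the functions $\lfloor(f-U)/h\rfloor$, with $B\le C/h$, gap $a/h$ and $\theta=\frac15$. We obtain a box on at least $cn/l^2$ points. On these points there are numbers $s(x)$ and $w_x\in[a/2,C]$ such that every sign pattern $\sigma$ has a function $f_\sigma\in\mathfrak F_n$ with
$$0\le f_\sigma(x)-s(x)-\sigma_xw_x<h.\tag{7.3}$$

We have $|s|\le D+h\le2\sqrt n$. Divide $[-2\sqrt n,2\sqrt n]$ into $l^3$ equal intervals, and keep the points for which $s(x)$ lies in the most frequently occupied one. They form a set of $m$ points, where $cn/l^5\le m\le n$. For every $P$ on this set,
$$E|(P_n-P)(s)|\le2l^{-3}.\tag{7.4}$$
Let $\mathfrak F'$ be the restriction to this set which contains one $f_\sigma$ for each sign pattern on it.

Compare $\mathfrak F'$ with the class of functions $s+\sigma w$, whose norm is $|\nu(s)|+\sum_xw_x|\nu\{x\}|$. Let $R^*$ be the maximum risk of $P_n$ in that norm. The uniform distribution gives
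$$R^*\ge c\sqrt{m/n}\ge cl^{-5/2}.$$
Let $N_x$ be the cell counts, take $\Lambda=l^6$ and $\kappa=c_1/\Lambda$, and use the estimator
$$T(s+\sigma w)=P_n(s)+\frac1n\sum_x\sigma_xw_x\,(N_x-\psi(N_x)).$$
By Lemma 7 and (7.4), its risk at every $P$ is at most
$$(1-\kappa)R^*+2\kappa l^{-3}+C\Lambda^{-3/2}\le R^*-\kappa(cl^{-5/2}-Cl^{-3})\le R^*-cl^{-17/2},$$
provided $l$ is large.

By (7.3), returning to $\mathfrak F'$ changes each of the two risks by at most $h$. Therefore
$$R_n(\mathfrak F')-M_n(\mathfrak F')\ge cl^{-17/2}-2e^{-l}.$$
For a sufficiently large fixed $l$ this is a positive constant. Since $R_n=1/(4C_0)$, (7.1) fails. ∎

Theorem 7 would be false if (7.1) were required only for the whole class. For $\ell_2$ loss on a countably infinite alphabet, $R_n\le n^{-1/2}$ and $v(t)$ is of order $t^{-2}$, so (1.3) fails. But the restriction to $\lfloor\sqrt n\rfloor$ letters already has maximum risk asymptotic to $n^{-1/2}$, and Corollary 4(b) applies to it. Hence $M_n/R_n\to1$.

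Finally, our losses are increasing functions of a norm. Sections 6 and 7 of [1] suggest an extension to all functionals which are monotone in the absolute pointwise error. That extension fails. For a continuous, strictly increasing distribution function $F$ and an estimate $g$, take the loss
$$\min\Big\{1,\ \sqrt n\inf_{1/3\le y\le2/3}|g(F^{-1}(y))-y|\Big\}.$$
The risk of the sample distribution function has a positive limit, because the Brownian bridge avoids zero on $[\frac13,\frac23]$ with positive probability. Now let $g$ rise continuously from $0$ to $1$ between the sample quantiles of orders $0.4$ and $0.6$. With probability tending to one uniformly in $F$, its error changes sign on $[\frac13,\frac23]$. Its maximum risk therefore tends to zero.
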